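# Performance Guarantees for Online Robust PCA – Persistent Outlier Support Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online robust PCA splits each incoming vector $M_t$ into a sparse outlier $S_t$ and a vector $L_t$ from a low-dimensional subspace. Known correctness results need the support of $S_t$ to keep moving, so that every coordinate is outlier-free most of the time. We show that this requirement can be dropped when $S_t$ is determined before the current innovation of $L_t$ is drawn. It may depend arbitrarily on the past.

We assume noise-free data and an autoregressive $L_t$ with unknown parameter $b\in[0,1]$ and sub-Gaussian innovations. The subspace is $\mu$-incoherent in $\mathbb R^n$, has dimension at most $r$, and is fixed over the processed window. Each frame has at most $cn/(\mu r)$ outliers. We give a polynomial-time algorithm that needs no initial subspace estimate and no bound on outlier magnitudes. From $\alpha\gtrsim r$ frames, and up to logarithmic factors, it learns the loadings of a permanently corrupted coordinate to within $\sqrt{r/\alpha}$ times the median frame-to-frame change of its outliers. A lower bound matches this rate. The error falls below any prescribed tolerance if the outlier value merely repeats between consecutive frames about $\sqrt{r\alpha}$ times.

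## I. Introduction

Robust principal components analysis (PCA) separates a low-rank matrix from a sparse one, given their sum [7], [8]. In the online version, the columns $M_t=L_t+S_t$ arrive one at a time. Following the video application, we call the columns frames and the coordinates pixels. Here $L_t$ is the background and $S_t$ the foreground. The foreground support is often strongly correlated over time. In functional MRI, for example, the active region may not move at all.

Recursive projected compressive sensing (ReProCS) [2] was designed for correlated supports. Zhan, Vaswani and Qiu [1] extended its analysis to autoregressive (AR) backgrounds with parameter $b\le0.4$. Their theorem assumes that the unestimated part of the subspace stays dense, which is a condition on the algorithm's own estimates. They proposed replacing it with a condition on how the outlier support changes.

Later work did so. Correctness results under models of support motion appear in [3] and, for $b\le0.1$, in [4]. The results of [5], [6] allow $O(n/\mu r)$ outliers per frame if each pixel is corrupted in at most a fraction $c/f^2$ of the frames, where $f$ is a condition number. They also use independent coefficients, an initial subspace estimate and a lower bound on outlier magnitudes.

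Batch guarantees limit the outliers in every row [8]–[10], or take the support to be random [7], [11]. Methods that tolerate fully corrupted rows or columns [12], [13] do not restore them. Heteroskedastic PCA [14] allows persistent noise, but relies on its being nearly uncorrelated across pixels.

These restrictions have a familiar justification: a foreground with fixed support is both sparse and low-rank. That argument ignores the randomness in the AR model. Every frame contains a fresh innovation, and a foreground that does not react to it immediately cannot imitate it.

*Contribution:* We work with noise-free data, sub-Gaussian AR innovations, a $\mu$-incoherent subspace that is fixed over a window, and at most $cn/(\mu r)$ outliers per frame. For outliers that are determined one frame ahead, we prove a correctness result with **no assumption on support change** (Theorem 4.2 and Corollary 4.3). The foreground may be stronger than the background and perfectly correlated across its pixels. The error at a pixel depends only on how well its own foreground can be extrapolated from earlier values, so a slowly varying foreground is an easy case.

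The rate is optimal up to logarithmic factors (Theorem 4.4). The same algorithm tolerates outliers that do depend on the current frame, such as occlusions, in a small constant fraction of the frames. To our knowledge, this is the first sparse plus low-rank guarantee that consistently restores permanently corrupted rows with no distributional model for the outliers.

Several ingredients have precedents. The projected CS step is from [2]. For regression on a known design with oblivious outliers, consistency and the dependence on the inlier fraction are known [15]–[17]. Our row-wise rate has the form found in [16], but our design is unknown and correlated, and our outliers adapt to its past. That a short delay weakens an adversary is known in coding theory [18]. We also use self-representation of data [19], alternation between low-rank and sparse estimates [10], and geometrically decreasing step sizes [20].

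## II. Notation and Background

### A. Notation

A prime denotes transpose, $\|\cdot\|$ the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For a matrix $B$, $B^{(i)}$ is its $i$th row and $B_T$ consists of the columns indexed by $T$. For a set $\Omega$ of entries, $B_\Omega$ equals $B$ on $\Omega$ and zero elsewhere.

A *basis matrix* has orthonormal columns, and $\mathrm{basis}(B)$ is one with the same span as $B$. The denseness coefficient of [1], [2] is
$$\kappa_s(B):=\max_{|T|\le s}\|I_T'\,\mathrm{basis}(B)\|.$$
It satisfies $\kappa_s^2\le s\kappa_1^2$. For basis matrices, $\mathrm{SE}(\hat P,P):=\|(I-\hat P\hat P')P\|$.

The positive constants $c,C$ may change between uses. They depend only on the parameter $\eta$ of Definition 2.3.

### B. Results from compressive sensing and linear algebra

Let $\delta_s$ denote the restricted isometry constant.

**Fact 2.1** (standard; see [1]). For a basis matrix $P$, $\delta_s(I-PP')=\kappa_s^2(P)$. On subspaces of equal dimension, $\mathrm{SE}$ is a metric.

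**Theorem 2.2** ([21]). Suppose $x$ is $s$-sparse, $\delta_{2s}(\Phi)\le0.15$ and $\|y-\Phi x\|\le\xi$. Then every minimizer of $\|\hat x\|_1$ subject to $\|y-\Phi\hat x\|\le\xi$ satisfies $\|\hat x-x\|\le7\xi$.

### C. High probability tail bounds

**Definition 2.3.** Let $(\mathcal X_t)$ be a filtration, and write $\mathbf E_{t-1}$ for expectation given $\mathcal X_{t-1}$. Vectors $\nu_t\in\mathbb R^r$ are *innovations* if $\nu_t$ is $\mathcal X_t$-measurable and independent of $\mathcal X_{t-1}$, and
$$\mathbf E\nu_t=0,\qquad \mathbf E\nu_t\nu_t'\succeq I,\qquad \mathbf E e^{y'\nu_t}\le e^{\eta^2\|y\|^2/2}\quad\text{for all }y.$$

**Lemma 2.4.** Let $x_t=\sum_{j=0}^{t-1}\pi_j\nu_{t-j}$ with $\sum_j|\pi_j|\le g$. Let $X$ have columns $x_t$ for $N$ consecutive times, and let $d\ge r$. With probability at least $1-e^{-20d}$:

1. $\|X_T\|\le Cg\sqrt{d+|T|\log(eN/|T|)}$ for all nonempty $T$.
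2. If $\pi_0=1$ and $N\ge Cg^4d$, then $XX'\succeq(N/2)I$.

**Lemma 2.5.** Let the sums below run over $\alpha$ consecutive times, and let $x\ge r$. Given the past, each statement holds with probability at least $1-e^{-x}$.

1. If $\psi_t\in[-1,1]$ is $\mathcal X_t$-measurable, then $\|\sum_t(\psi_t\nu_t-\mathbf E_{t-1}\psi_t\nu_t)\|\le C\sqrt{\alpha x}$.
2. If $y_t$ is $\mathcal X_{t-1}$-measurable and $Q=\eta^2\sum_t\|y_t\|^2$, then $(\sum_ty_t'\nu_t)^2\le(1+Q)(2x+\log(1+Q))$.

Both lemmas are standard. Proofs are in the Appendix.

## III. Problem Definition

We observe $M_t=L_t+S_t\in\mathbb R^n$ for $1\le t\le t_{\max}$. The goal is to estimate $L_t$ and $S_t$ as each frame arrives, and to estimate the background subspace.

### A. Signal Model

**Signal Model 3.1.**

1. $L_t=F_{(t)}a_t$, where $a_0=0$ and $a_t=ba_{t-1}+\nu_t$. Here $b\in[0,1]$ is unknown and the $\nu_t$ are innovations.
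2. The loading matrix $F_{(t)}\in\mathbb R^{n\times r}$ is deterministic, nonzero and piecewise constant. Its nonzero squared singular values lie in $[\lambda^-,\lambda^+]$. Put $f:=\lambda^+/\lambda^-$.
3. $\kappa_1^2(F_{(t)})\le\theta:=\mu r/n$.
4. $S_t$ is $\mathcal X_t$-measurable and has at most $s$ nonzero entries, where $s\ge1$.

The scale of the coefficients is absorbed into $F_{(t)}$, which plays the role of $P_{(t)}\Lambda_{\nu,t}^{1/2}$ in [1]. Its rank may vary, so directions may be added, removed or replaced.

We call a sequence $V_t\in\mathbb R^n$ *predictable* if $V_t$ is $\mathcal X_{t-1}$-measurable. This includes every deterministic sequence. It also includes every sequence independent of the background, since we may place it in $\mathcal X_0$, and every sequence chosen by an adversary who knows $F_{(t)}$ and all earlier frames.

Fix a predictable reference sequence $V_t$. It is used only in the analysis. The main case is $V_t=S_t$.

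### B. Measuring how well the outliers can be extrapolated

The algorithm uses a window $[t_1-m,\,t_1+\alpha]$. The first $m+1$ frames are for training, and they may contain outliers. Let $\mathcal I:=[t_1+1,\,t_1+\alpha]$.

**Definition 3.2.** A *filter* is a vector $\phi=(\phi_0,\dots,\phi_m)$ with $\phi_0=1$ and $\|\phi\|_1\le\alpha$. Write $(\phi*x)_t=\sum_j\phi_jx_{t-j}$. The *gain* $g(\phi)\in[1,\infty]$ is the $\ell_1$ norm of the coefficients of the power series $(\sum_j\phi_jz^j)/(1-bz)$.

Fix a finite family $\mathcal C$ of filters. The *default family* has two members:

- the identity $(1,0,\dots)$, with gain $1/(1-b)$;
- the difference $(1,-1,0,\dots)$, with gain at most $2$ for every $b\in[0,1]$.

**Definition 3.3.** For pixel $i$, let $e_i(\phi,k)$ be the $k$th smallest of the numbers $|((\phi*V)_t)_i|$, $t\in\mathcal I$. Let
$$o_i:=\max_{\phi\in\mathcal C}\ \#\{t\in\mathcal I:\ ((\phi*(S-V))_t)_i\ne0\}.$$
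In particular, $o_i=0$ when $V=S$.

## IV. The Algorithm and its Performance Guarantee

### A. The algorithm

The idea is to learn the coefficients before the subspace. Algorithm 1 finds a *surrogate* subspace. It is dense, and it is correct except on $O(s)$ unknown rows. Errors on those rows act like additional outliers, so projected CS with the surrogate still recovers $a_t$ up to a change of basis. This reveals the innovations, which then serve as instrumental variables for every row.

**Algorithm 1 (surrogate-PCA).** The input is an $n\times m$ matrix $M$ and parameters $s,q,\theta,K$. Put $h=\lceil sm/q\rceil$. Form $Y$ from $M$ by zeroing the $s$ entries of largest magnitude in each column. Repeat the following $K$ times and return $Y$.

1. Let $Q$ minimize $\|Y-QY\|_F$ over $n\times n$ matrices whose columns have squared norm at most $8\theta$. Put $Z=QY$.
2. Let $\hat\Omega$ maximize $\|(M-Z)_{\hat\Omega}\|_F$ over sets with at most $q$ entries per row and $2h$ per column. Let $Y^\circ$ equal $Z$ on $\hat\Omega$ and $M$ elsewhere.
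3. Project each row of $Y^\circ$ onto $\{v'Y:\|v\|^2\le2\theta\}$, obtaining $\bar Y$. Let $H$ be the $h$ rows that move farthest. The new $Y$ equals $\bar Y$ on the rows in $H$ and $Y^\circ$ on the others.

**Definition 4.1.** Choose an accuracy $\epsilon\in(0,1)$ and a tuning parameter $\ell\in[\ell_0,\alpha]$. With the constants $c_1,\ell_0$ of Theorem 4.2, set
$$\zeta=\frac{\epsilon}{ft_{\max}^8},\qquad K=\Big\lceil\log_2\frac{ft_{\max}}\zeta\Big\rceil,\qquad \xi=3\zeta t_{\max}\sqrt{\lambda^-},\qquad q=\lfloor c_1m\rfloor,$$
$$\beta=\ell^{-2},\qquad \sigma_j=\ell\sqrt{\lambda^+}\,(1-\beta^2/4)^j.$$
Let $J$ be the first index with $\sigma_J\le\epsilon\sqrt{\lambda^-}/\ell^3$, so that $J=O(\ell^4\log(\ell f/\epsilon))$. Define
$$d:=r+\log(n\,t_{\max}\,J\,|\mathcal C|),\qquad \psi(x):=\max(-1,\min(1,x)).$$

**Algorithm 2.**

1. *Training.* Run Algorithm 1 with parameters $2s,q,\theta,K$ on the $m$ training differences $M_t-M_{t-1}$. Let $\hat P$ contain the left singular vectors of the output whose singular values exceed $\sqrt{\lambda^-m}/4$. Let $\hat r$ be their number, and put $\Phi=I-\hat P\hat P'$.
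2. *Projected CS.* For each frame, let $\hat x_t$ minimize $\|x\|_1$ subject to $\|\Phi(M_t-x)\|\le\xi$. Put $\tilde a_t=\hat P'(M_t-\hat x_t)$ and $\hat a_t=\hat\Sigma^{-1/2}\tilde a_t$. Here $\hat\Sigma$ is the average of $(\tilde a_t-\tilde a_{t-1})(\tilde a_t-\tilde a_{t-1})'$ over the training differences.
3. *Innovations.* Let $\hat b$ minimize $\sum_{t\in\mathcal I}\|\hat a_t-\hat b\hat a_{t-1}\|^2$. Put $\hat\nu_t=\hat a_t-\hat b\hat a_{t-1}$.
4. *Row update.* For each pixel $i$, start at $w=0\in\mathbb R^{\hat r}$. For $j=0,\dots,J-1$:
   - Put $R_t=(M_t)_i-w'\hat a_t$. For each $\phi\in\mathcal C$ and each width $\tau\in\{\sigma_j,2\sigma_j,4\sigma_j,\dots\}$ with $\tau\le\alpha\sigma_j$, compute the *test vector*
   $$\hat\gamma=\sum_{t\in\mathcal I}\psi\big((\phi*R)_t/\tau\big)\,\hat\nu_t.$$
   - Call a test vector *eligible* if $\|\hat\gamma\|\ge e^{-2\ell}\alpha\sigma_j/\tau$. If any is eligible, take the longest eligible one and add $\beta\sigma_j\hat\gamma/\|\hat\gamma\|$ to $w$.
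   - Round $w$ to the nearest point of $\mathbb L_{j+1}$, where $\mathbb L_j:=\frac{\beta^2\sigma_j}{2\sqrt{\hat r}}\mathbb Z^{\hat r}$.

   Let $\hat W$ have the final vectors $w'$ as its rows.
5. *Output.* The subspace estimate is $\mathrm{span}(\hat W)$. For any frame, including each later one as it arrives, compute $\hat a_t$ by step 2 and return $\hat L_t=\hat W\hat a_t$ and $\hat S_t=M_t-\hat L_t$.

Step 2 of Algorithm 1 is a maximum-weight bipartite matching problem with degree bounds. All other optimizations are convex. As usual, we treat these polynomial-time subproblems and SVDs as solved exactly, with fixed rules for ties. The number of subproblems is polynomial in $n,m,\alpha,|\mathcal C|$ and $\log(ft_{\max}/\epsilon)$.

### B. Main Result

**Theorem 4.2.** There are constants $c_0,c_1,C_0,\ell_0$, depending only on $\eta$, such that the following holds. Assume Signal Model 3.1, and suppose that

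1. $s\le c_0\,n/(\mu r)$;
2. $m\ge C_0d$ and $\alpha\ge C_0d$;
3. the window lies in an interval on which $F_{(t)}=F$ is constant.

Put $\omega_i:=\sqrt{\alpha d}+o_i\sqrt{\log(e\alpha/o_i)}$, where the second term is zero if $o_i=0$. With probability at least $1-(nt_{\max})^{-10}$, there is an $n\times r$ matrix $\hat F$ with $\mathrm{span}(\hat F)=\mathrm{span}(\hat W)$ that has the following properties.

1. At every time $t$ of that interval, $\|\hat L_t-\hat Fa_t\|_\infty\le\epsilon\sqrt{\lambda^-}$.
2. For every pixel $i$, filter $\phi\in\mathcal C$ and integer $k$ with
$$\max\{e^{-\ell}\alpha,\ \ell^2g(\phi)\,\omega_i\}\le k\le\alpha,\tag{1}$$
we have
$$\|\hat F^{(i)}-F^{(i)}\|\le10\,\ell^4\,\frac{\omega_i}{k}\,e_i(\phi,k)+\epsilon\sqrt{\lambda^-}.\tag{2}$$

**Corollary 4.3.** Assume the conditions of Theorem 4.2 with the default family, enlarging $C_0$ if necessary. Each statement below holds with the probability given there.

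1. *(Arbitrary supports.)* Let $S_t$ be predictable and $\ell=\ell_0$. Let $\mathrm{med}_i$ be the lower median of $|(S_t-S_{t-1})_i|$ over $\mathcal I$. Then
$$\|\hat F^{(i)}-F^{(i)}\|\le C\,\mathrm{med}_i\sqrt{d/\alpha}+\epsilon\sqrt{\lambda^-}\quad\text{for all }i,$$
$$\mathrm{SE}(\mathrm{basis}(\hat W),\mathrm{basis}(F))\le C\,\big(\max_i\mathrm{med}_i\big)\sqrt{\frac{sd}{\alpha\lambda^-}}+\epsilon\sqrt n.$$
2. *(Almost always corrupted pixels.)* Let $S_t$ be predictable and $\ell=\max(\ell_0,\log\alpha)$. Then $\|\hat F^{(i)}-F^{(i)}\|\le\epsilon\sqrt{\lambda^-}$ whenever $(S_t)_i=(S_{t-1})_i$ at $2\ell^2\sqrt{\alpha d}$ or more times in $\mathcal I$. If $b<1$, the same holds whenever $(S_t)_i=0$ at $\ell^2\sqrt{\alpha d}/(1-b)$ or more times in $\mathcal I$.
3. *(Occlusions.)* Let $\ell=\ell_0$, and do not assume predictability. Then $\|\hat F^{(i)}-F^{(i)}\|\le\epsilon\sqrt{\lambda^-}$ for every pixel that is corrupted in at most $c\alpha$ frames of the window.

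**Theorem 4.4 (Lower bound).** Let $n\ge8sr$, $16\le k\le\alpha/2$, $b\in[0,1]$ and $e_0>0$, and let $\phi$ have finite gain $g$. Consider any estimator $\hat F$ that sees $M_t$, and even $a_t$, for $t\le t_1+\alpha\le2\alpha$. For every sufficiently large $\lambda$, there is an instance of Signal Model 3.1 with

- Gaussian innovations, constant $F$, $\mu=2$ and $[\lambda^-,\lambda^+]=[\lambda,2\lambda]$, and
- outliers $V=S$ that have a fixed support and are independent of the background,

such that, with probability at least $1/4$,
$$\max_ie_i(\phi,k)\le e_0\qquad\text{and}\qquad\max_i\|\hat F^{(i)}-F^{(i)}\|\ge\frac{e_0\sqrt{r\alpha}}{64\,gk}.$$
The same holds for estimators of an $r$-dimensional subspace, with the last inequality replaced by $\mathrm{SE}\ge e_0\sqrt{sr\alpha}/(256\,gk\sqrt\lambda)$.

### C. Discussion

Theorem 4.2 places conditions only on the data and the algorithm parameters, so it is a correctness result in the sense of [1]. The condition number and the accuracy affect the required number of frames only through $\log\log(f/\epsilon)$.

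Take the difference filter and $k=\alpha/2$ in Theorem 4.4. This shows that both rates in Corollary 4.3(1) are optimal within a factor $C\sqrt{d/r}$, uniformly over $b\in[0,1]$. That factor is constant once $r$ exceeds the logarithmic term in $d$.

Up to the tolerance $\epsilon\sqrt{\lambda^-}$, the error $S_t-\hat S_t$ equals $(\hat F-F)a_t$. Thresholding therefore recovers the support whenever the entrywise error is below half the smallest outlier magnitude. Note that $\|a_t\|$ can be large when $b$ is near one.

For tracking, run Algorithm 2 on consecutive windows and process each frame with the last completed window. By a union bound, with probability at least $1-n^{-10}$ the conclusions hold at every frame at least $2(m+\alpha+1)$ steps after the latest change. The changes may be arbitrary and their times unknown. We claim nothing for the frames in between.

Predictability cannot simply be omitted. Adding $\delta'a_t$ to one pixel in every frame gives the same data as adding $\delta'$ to that row of $F$. Likewise, the background behind a permanent opaque occlusion cannot be recovered.

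Our model does not contain that of [1]. We use incoherence rather than a bound on $\kappa_{2s}$. Our innovations are sub-Gaussian, with covariances that are comparable over time. Algorithm 2 is also slower than ReProCS, and we have not optimized its constants or treated additional dense noise.

### D. Proof Outline

The analysis of Algorithm 1 is deterministic. Its target may change between iterations on the heavily corrupted rows. Step 3 keeps every such target dense, and the distance to the current target halves at each iteration. Differencing the frames makes the row space dense for every $b\in[0,1]$.

For the row update, let $\delta$ be the current error. The filtered residual is $\delta'\nu_t$ plus a term known at time $t-1$. Since $\psi$ is monotone, every frame contributes a conditional mean whose inner product with $\delta$ is nonnegative, however large its outlier is. Frames where the known term is small contribute a definite positive amount. The remainder is a martingale of size about $\sqrt{\alpha d}$. Rounding to a lattice lets us reuse the same frames at every iteration through a union bound.

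## V. Main Lemmas and Proof of Theorem 4.2

Write $F=F_1O'$, where $O$ is a basis matrix and $F_1$ has full column rank. The vectors $O'\nu_t$ are again innovations. We may therefore assume that $F$ has full column rank $r$, keeping $\theta$ and $d$ unchanged.

**Lemma 5.1 (Surrogate Lemma).** Let $M=L+S$ be $n\times m$, with $L\ne0$ and at most $s$ nonzero entries in each column of $S$. Let $1\le q\le m$ and $h=\lceil sm/q\rceil$. Assume that
$$\kappa_1^2(L)\le\theta,\qquad \kappa_{2q}(L')\le0.015,\qquad h\theta\le2\cdot10^{-5}.$$
Let $B$ be the set of rows of $S$ with more than $q$ nonzero entries, so that $|B|\le h$. Write $L=PR$ with $P=\mathrm{basis}(L)$. Call $\tilde L=\tilde PR$ a *surrogate* if $\tilde P$ agrees with $P$ outside the rows in $B$, and its rows in $B$ have squared norm at most $4\theta$.

Then every surrogate has $\frac12I\preceq\tilde P'\tilde P\preceq2I$ and $\kappa_1^2(\tilde P)\le8\theta$. Moreover, the output of Algorithm 1 satisfies $\|Y-\tilde L\|_F\le2^{1-K}\|L\|_F$ for some surrogate $\tilde L$.

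**Lemma 5.2 (Projected CS Lemma).** Assume the conditions of Theorem 4.2. There is an event $\Gamma\in\mathcal X_{t_1}$ with probability at least $1-2e^{-20d}$ on which $\hat r=r$ and the following holds. There is an $\mathcal X_{t_1}$-measurable $r\times r$ matrix $G$, with singular values in $[c,2]$, such that
$$\hat a_t=G(a_t+u_t),\qquad\|u_t\|\le42\,\zeta t_{\max},$$
at every time of the constant interval for which $\|a_t\|\le t_{\max}$. Also, $\max_t\|a_t\|\le t_{\max}$ with probability at least $1-e^{-20d}$.

Define $w_i$ by $w_i'G=F^{(i)}$, and let $\hat w_i'$ be row $i$ of $\hat W$.

**Lemma 5.3 (Row Update Lemma).** Assume the conditions of Theorem 4.2. With probability at least $1-8e^{-19d}$, both events of Lemma 5.2 hold and, for all $(i,\phi,k)$ satisfying (1),
$$\|\hat w_i-w_i\|\le5\ell^2\max\{\ell^2\omega_i\,e_i(\phi,k)/k,\ \sigma_J\}.$$
In addition, $\|\hat w_i\|\le5\ell^2\sigma_0$ for every $i$.

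*Proof of Theorem 4.2.* Put $\hat F=\hat WG$. Since $\|G\|\le2$ and $10\ell^2\sigma_J\le\epsilon\sqrt{\lambda^-}$, Lemma 5.3 gives (2). Each entry of $\hat L_t-\hat Fa_t=\hat Fu_t$ has magnitude at most
$$10\ell^3\sqrt{\lambda^+}\cdot42\zeta t_{\max}\le\epsilon\sqrt{\lambda^-},$$
because $\ell\le t_{\max}$ and $t_{\max}\ge C_0$. Finally, $8e^{-19d}\le(nt_{\max})^{-10}$. ∎

*Proof of Corollary 4.3.* For part 1, take $V=S$, the difference filter and $k=\lceil\alpha/2\rceil$. There are at most $2s\alpha$ nonzero increments, so at most $4s$ pixels have $\mathrm{med}_i>0$. The subspace error is at most $\|\hat F-F\|_F/\sqrt{\lambda^-}$, which gives the second bound.

For part 2, take $V=S$ and let $k$ be the number of times in question. Then (1) holds and $e_i(\phi,k)=0$ for the corresponding filter.

For part 3, take $V=0$, the difference filter and $k=\alpha$. Then $e_i(\phi,k)=0$ and $o_i\le2c\alpha$, so (1) holds for small $c$ and large $C_0$. ∎

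## VI. Proof of Lemma 5.1

For any surrogate, $(1-h\theta)I\preceq\tilde P'\tilde P\preceq(1+4h\theta)I$. This gives the stated bounds on $\tilde P$, and two further facts.

- **(F1)** For $i\notin B$, we have $L^{(i)}=v'\tilde L$ for some $v$ with $\|v\|^2\le2\theta$. Indeed, take $v'=P^{(i)}(\tilde P'\tilde P)^{-1}\tilde P'$.
- **(F2)** If $\|v\|^2\le2\theta$, then $\|v'\tilde P\|^2\le4\theta$. So $v'\tilde L$ is an allowed value for a row in $B$ of a surrogate.

Say that $Y$ is *$\delta$-good* if $Y=\tilde L+E$, where $\tilde L$ is a surrogate, $\|E\|_F\le\delta$, and each column of $E$ has at most $5h$ nonzero entries.

*Initialization.* Consider a column $x=l+e$ of $M$, where $e$ has support $T$. Let $\hat T$ be the zeroed set. Since $\hat T$ holds the $s$ largest entries,
$$\|x_{T\setminus\hat T}\|\le\|x_{\hat T\setminus T}\|=\|l_{\hat T\setminus T}\|.$$
The initial error in this column is $x_{T\setminus\hat T}-l_{T\cup\hat T}$. It has norm at most $2\|l\|$ and at most $2s\le2h$ nonzero entries. As $L$ is itself a surrogate, the initial $Y$ is $2\|L\|_F$-good.

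It remains to show that one iteration turns a $\delta$-good matrix into a $\delta/2$-good matrix.

*Step 1.* The orthogonal projector onto $\mathrm{span}(\tilde P)$ is feasible, because $\kappa_1^2(\tilde P)\le8\theta$. Hence $\|Y-QY\|_F\le\delta$. The column sparsity of $E$ and the Cauchy–Schwarz inequality give
$$\|QE\|_F\le\sqrt{40h\theta}\,\delta\le0.029\,\delta.$$
Write
$$\Delta:=Z-\tilde L=(Q\tilde L-\tilde L)+QE.$$
The first term equals $(QY-Y)+E-QE$, so its Frobenius norm is at most $3\delta$. Its rows lie in the row space of $L$. Therefore every set $\Omega^*$ with at most $2q$ entries per row satisfies
$$\|\Delta_{\Omega^*}\|_F\le(0.045+0.029)\,\delta=0.074\,\delta.\tag{3}$$

*Step 2.* Let $\Omega$ and $\Omega_1$ be the parts of $\mathrm{supp}(S)$ and of $\hat\Omega$, respectively, that lie outside the rows in $B$. The set $(\hat\Omega\setminus\Omega_1)\cup\Omega$ has at most $q$ entries per row and at most $h+s\le2h$ per column. Optimality of $\hat\Omega$ thus gives
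$$\|(M-Z)_{\Omega\setminus\Omega_1}\|_F\le\|(M-Z)_{\Omega_1\setminus\Omega}\|_F=\|\Delta_{\Omega_1\setminus\Omega}\|_F.$$
Outside the rows in $B$, the error $Y^\circ-L$ equals
$$E^\circ:=\Delta_{\Omega\cup\Omega_1}+(M-Z)_{\Omega\setminus\Omega_1}.$$
By (3), $\|E^\circ\|_F\le0.148\,\delta$.

*Step 3.* Write $\bar Y^{(i)}=v_i'Y$ with $\|v_i\|^2\le2\theta$, and let $\rho_i$ be the distance that row $i$ moves under the projection. For $i\notin B$, (F1) gives $\rho_i\le\|E^{\circ(i)}\|+\sqrt{2\theta}\,\delta$. Since $|H|\ge|B|$ and $H$ contains the largest distances,
$$\Big(\sum_{i\in B\setminus H}\rho_i^2\Big)^{1/2}\le\Big(\sum_{i\in H\setminus B}\rho_i^2\Big)^{1/2}\le(0.148+\sqrt{2h\theta})\,\delta\le0.155\,\delta.$$

Define the new surrogate by giving it the rows $v_i'\tilde L$ for $i\in B$. This is allowed by (F2).

Outside $B$, the new error has Frobenius norm at most $(0.148+0.155)\delta$. In a row $i\in B$, it is $v_i'E$, plus a vector of length $\rho_i$ if $i\notin H$. These rows contribute at most $(\sqrt{2h\theta}+0.155)\delta\le0.162\,\delta$. The total is less than $\delta/2$.

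The new error is supported on $\Omega\cup\hat\Omega$ and the rows in $B\cup H$. So it has at most $s+4h\le5h$ nonzero entries per column. ∎

## VII. Proof of Lemma 5.2

Let $D$ be the $r\times m$ matrix of training differences $a_t-a_{t-1}$. Lemma 2.4 applies to it with $g=2$. Choose $c_1$ small and then $C_0$ large. With probability at least $1-e^{-20d}$,
$$DD'\succeq(m/2)I,\qquad\|D\|\le C\sqrt m,\qquad\kappa_{2q}(D')\le\frac{\max_{|T|\le2q}\|D_T\|}{\sqrt{m/2}}\le0.015.\tag{4}$$

For a unit vector $y$, $y'a_t$ is sub-Gaussian with parameter $\eta\sqrt t$. A net and a union bound over $t$ give $\max_t\|a_t\|\le C\sqrt{t_{\max}d}\le t_{\max}$ with probability at least $1-e^{-20d}$. Let $\Gamma$ be the event that (4) holds and $\|a_t\|\le t_{\max}$ for all $t\le t_1$. We work on $\Gamma$.

*The surrogate subspace.* The input to Algorithm 1 is $FD$ plus a matrix with $2s$-sparse columns. Here $h=\lceil2sm/q\rceil\le Cs$, so Lemma 5.1 applies when $c_0$ is small. It gives $Y=\tilde FD+E$ with $\tilde F=\tilde PP'F$ and
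$$\|E\|_F\le C2^{-K}\sqrt{\lambda^+rm}\le\zeta\sqrt{\lambda^-m}.$$
The matrix $\tilde F$ differs from $F$ in at most $h$ rows. It satisfies $\sigma_{\min}(\tilde F)\ge\sqrt{\lambda^-/2}$ and $\kappa_1^2(\tilde F)\le8\theta$.

The $r$th singular value of $\tilde FD$ is at least $\sqrt{\lambda^-m}/2$. By Weyl's inequality, $\hat r=r$ and $\|\Phi Y\|\le\|E\|$. Hence $\|\Phi\tilde FD\|\le2\|E\|$, and so
$$\|\Phi\tilde F\|\le3\zeta\sqrt{\lambda^-},\qquad\mathrm{SE}(\hat P,\mathrm{basis}(\tilde F))\le5\zeta.$$
Fact 2.1 now gives $\delta_{4h}(\Phi)\le(\sqrt{32h\theta}+5\zeta)^2\le0.15$.

*Sparse recovery.* Write $M_t=\tilde Fa_t+x_t$, where $x_t=S_t+(F-\tilde F)a_t$ is $2h$-sparse. If $\|a_t\|\le t_{\max}$, then $\|\Phi\tilde Fa_t\|\le\xi$. Theorem 2.2 then gives $\|\hat x_t-x_t\|\le7\xi$.

The matrix $G_0=\hat P'\tilde F$ has smallest singular value at least $\sigma_{\min}(\tilde F)-\|\Phi\tilde F\|\ge\sqrt{\lambda^-}/2$. Thus
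$$\tilde a_t=G_0(a_t+u_t),\qquad\|u_t\|\le14\xi/\sqrt{\lambda^-}=42\zeta t_{\max}.$$

*Normalization.* Put $G=\hat\Sigma^{-1/2}G_0$, and let $\hat D$ be the matrix of training differences of $a_t+u_t$. Then $G(\hat D\hat D'/m)G'=I$ and $\|\hat D-D\|\le84\zeta t_{\max}\sqrt m$. By (4), the singular values of $G$ lie in $[c,2]$. Every quantity defining $G$ is $\mathcal X_{t_1}$-measurable. ∎

## VIII. Proof of Lemma 5.3

Put $\bar a_t=Ga_t$ and $\bar\nu_t=G\nu_t$. On $\Gamma$, for $t\in\mathcal I$ and conditionally on $\mathcal X_{t-1}$, the vector $\bar\nu_t$ has mean zero, covariance at least $cI$, and sub-Gaussian parameter at most $2\eta$. We increase $\ell_0$ as needed. In particular, $\|w_i\|\le C\sqrt{\lambda^+}\le\sigma_0$.

A *configuration* consists of a pixel $i$, an index $j<J$, a point $w\in\mathbb L_j$ with $\|w_i-w\|\le\sigma_j$, a filter $\phi\in\mathcal C$, and a width $\tau$ allowed at step $j$. Given a configuration, put
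$$\delta=w_i-w,\qquad y_t=(\phi*\bar a)_t-\bar\nu_t,\qquad p_t=((\phi*V)_t)_i+\delta'y_t.$$
The key point is that $p_t$ is $\mathcal X_{t-1}$-measurable. Define
$$\psi_t=\psi\big((p_t+\delta'\bar\nu_t)/\tau\big),\qquad\gamma=\sum_{t\in\mathcal I}\mathbf E_{t-1}[\psi_t\bar\nu_t].$$

### A. Concentration of the test vectors

**Lemma 8.1.** With probability at least $1-8e^{-19d}$, both events of Lemma 5.2 hold, and so do the following.

1. Every configuration satisfies $\|\hat\gamma-\gamma\|\le N_i:=C\omega_i\sqrt{\log\ell}$.
2. For every $\phi\in\mathcal C$ of finite gain, every vector $\delta$ and every nonempty $T\subseteq\mathcal I$,
$$\sum_{t\in T}(\delta'y_t)^2\le Cg(\phi)^2\|\delta\|^2\big(d+|T|\log(e\alpha/|T|)\big).$$

*Proof.* Part 2 follows from Lemma 2.4(1), applied to $(\phi*a)_t-\nu_t$, and a union bound over $\mathcal C$.

For part 1, let $\mathcal N$ and $\hat{\mathcal N}$ have columns $\bar\nu_t$ and $\hat\nu_t$, $t\in\mathcal I$. We use Lemma 2.4 for the innovations on $\mathcal I$ and on $\mathcal I$ without its last time. In particular, $\|\mathcal N\|\le C\sqrt\alpha$ and $\|\mathcal N\|_F\le C\alpha$. There are three sources of error.

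*(a) The martingale.* Comparing volumes shows that a ball of radius $\sigma_j$ contains at most $(17\ell^4)^r$ points of $\mathbb L_j$. So there are at most $\exp(Cd\log\ell)$ configurations, and they are determined by $\mathcal X_{t_1}$. By Lemma 2.5(1) and a union bound, except with probability $e^{-20d}$, all of them satisfy
$$\Big\|\sum_{t\in\mathcal I}\psi_t\bar\nu_t-\gamma\Big\|\le C\sqrt{\alpha d\log\ell}.$$

*(b) The estimated innovations.* Let $A$ and $\hat A$ have columns $\bar a_{t-1}$ and $\hat a_{t-1}$, $t\in\mathcal I$. By Lemma 5.2, $\|\hat A-A\|_F\le1/t_{\max}$. Also, the matrix with columns $\hat a_t-b\hat a_{t-1}$ is $\mathcal N+U$, where $\|U\|_F\le1$.

Least squares removes from $\mathcal N+U$ its component along $\hat A$ in the Frobenius inner product. Therefore
$$\|\hat{\mathcal N}-\mathcal N\|_F\le2+\frac{|\langle\mathcal N,A\rangle|+\|\mathcal N\|_F\|\hat A-A\|_F}{\|\hat A\|_F}.$$
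The first $\alpha-1$ columns of $\mathcal N$ equal $\bar a_t-b\bar a_{t-1}$ and involve only columns of $A$. Lemma 2.4(2) thus gives $\|A\|_F\ge c\sqrt\alpha\ge2$, so $\|\hat A\|_F\ge\|A\|_F/2$.

We also have $\|A\|_F^2\le4t_{\max}^3$. Lemma 2.5(2) then gives $|\langle\mathcal N,A\rangle|\le C\sqrt d\,\|A\|_F$, except with probability $e^{-20d}$. Hence $\|\hat{\mathcal N}-\mathcal N\|\le C\sqrt d$. Replacing $\hat\nu_t$ by $\bar\nu_t$ changes any test vector by at most $C\sqrt{\alpha d}$.

*(c) The residuals.* At all but $o_i$ times in $\mathcal I$,
$$(\phi*R)_t=p_t+\delta'\bar\nu_t-w'G(\phi*u)_t.$$
Here $\|w\|\le2\sigma_0$, $\|\phi\|_1\le\alpha$ and $\tau\ge\sigma_J\ge\epsilon\sqrt{\lambda^-}/(2\ell^3)$. So the last term, divided by $\tau$, has magnitude at most $C/t_{\max}^2$. As $\psi$ is 1-Lipschitz, its total effect on the test vector is at most $C\sqrt\alpha\,\|\mathcal N\|/t_{\max}^2\le C$.

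On the exceptional set $T$, the values of $\psi$ change by at most $2$. By Lemma 2.4(1), which is uniform in $T$, this contributes at most $2\sqrt{|T|}\,\|\mathcal N_T\|\le C\omega_i$.

Adding the three errors and the failure probabilities proves the lemma. ∎

### B. The direction of the conditional mean

**Lemma 8.2.** Let $\nu$ have mean zero, covariance at least $cI$ and sub-Gaussian parameter at most $2\eta$. Let $0<\|\delta\|\le\sigma\le\tau$ and $p\in\mathbb R$. Put
$$v=\mathbf E[\psi((p+\delta'\nu)/\tau)\,\nu],\qquad v_\parallel=\delta'v/\|\delta\|.$$
Then, for $\ell\ge\ell_0$:

1. $v_\parallel\ge0$ and $\|v\|\le C\ell\,v_\parallel+\frac12e^{-2\ell}\sigma/\tau$.
2. If $|p|\le\tau/2$ and $\tau\ge C\sigma$, then $v_\parallel\ge c\|\delta\|/\tau$.

*Proof.* Put $z=\delta'\nu$ and $\chi=\psi((p+z)/\tau)-\psi(p/\tau)$, so that $v=\mathbf E[\chi\nu]$. As a function of $z$, $\chi$ is nondecreasing and vanishes at zero. Also $|\chi|\le|z|/\tau$.

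We have $\mathbf Ez^2\ge c\|\delta\|^2$ and $\mathbf Ez^4\le C\|\delta\|^4$. Hölder's inequality then gives $\mathbf E|z|\ge c\|\delta\|$.

Conditionally on $z>0$, the variables $|\chi|$ and $|z|$ are nondecreasing functions of $|z|$, so their covariance is nonnegative. The same is true conditionally on $z<0$. Since $\mathbf Ez=0$, both conditional means of $|z|$ are at least $\mathbf E|z|/2$. Consequently
$$\|\delta\|\,v_\parallel=\mathbf E|\chi||z|\ge\tfrac12\,\mathbf E|z|\;\mathbf E|\chi|,\qquad\text{so}\qquad v_\parallel\ge c\,\mathbf E|\chi|.$$
For a unit vector $x$, split according to whether $|x'\nu|\le\ell$:
$$|x'v|\le\ell\,\mathbf E|\chi|+\tau^{-1}\mathbf E\big[|z|\,|x'\nu|\,\mathbb 1_{|x'\nu|>\ell}\big]\le C\ell\,v_\parallel+Ce^{-c\ell^2}\sigma/\tau.$$
This proves part 1.

For part 2, note that $\chi=z/\tau$ when $|z|\le\tau/2$. Hence
$$\mathbf E\chi z\ge\tau^{-1}\big(\mathbf Ez^2-4\,\mathbf Ez^4/\tau^2\big)\ge c\|\delta\|^2/\tau.\qquad∎$$

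### C. Proof of Lemma 5.3

Work on the event of Lemma 8.1. Fix $(i,\phi,k)$ satisfying (1), and put
$$g=g(\phi),\qquad e_*=e_i(\phi,k),\qquad\sigma_*=\ell^2\omega_ie_*/k.$$
Let $w^j$ be the iterate before step $j$.

**Claim.** If $\|w_i-w^j\|\le\sigma_j$ and $\sigma_j\ge\sigma_*$, then $\|w_i-w^{j+1}\|\le\sigma_{j+1}$.

Write $\sigma=\sigma_j$ and $\delta=w_i-w^j$. Rounding moves the iterate by at most $\beta^2\sigma/4$. If $\|\delta\|\le\sigma/2$, the claim follows from the triangle inequality. So assume $\|\delta\|>\sigma/2$, and write $\gamma_\parallel=\delta'\gamma/\|\delta\|$.

*Some eligible test vector is long.* By (1), $k\ge2d$ and $\log(2e\alpha/k)\le\ell+2$. Apply Lemma 8.1(2) to sets of size $\lceil k/2\rceil$. It shows that fewer than $k/2$ times have $|\delta'y_t|>Cg\sqrt\ell\,\sigma$. Hence at least $k/2$ times have
$$|p_t|\le e_*+Cg\sqrt\ell\,\sigma.$$
Let $\tau$ be the smallest dyadic multiple of $\sigma$ that is at least twice this bound. The inequalities $\sigma\ge\sigma_*$ and $k\ge\ell^2g\omega_i$ give
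$$k\sigma/\tau\ge c\,\ell^{3/2}\omega_i.\tag{5}$$
In particular $\tau\le\alpha\sigma$, so the algorithm uses this width.

Apply Lemma 8.2(2) at those $k/2$ times, and the nonnegativity in Lemma 8.2(1) at all others. This gives $\gamma_\parallel\ge ck\sigma/\tau$. By (5) and Lemma 8.1(1), for large $\ell_0$,
$$\|\hat\gamma\|\ge\gamma_\parallel-N_i\ge\frac{ck\sigma}{2\tau}\ge\ell^{5/4}N_i.$$
Since $k\ge e^{-\ell}\alpha$, this test vector is eligible.

*The selected test vector points toward $\delta$.* Now let $\hat\gamma$ be the selected vector, with its own filter and width. It is eligible, and its length is at least $\ell^{5/4}N_i$. Summing Lemma 8.2(1) over $\mathcal I$ gives
$$\|\hat\gamma\|\le N_i+C\ell\,\gamma_\parallel+\tfrac12e^{-2\ell}\alpha\sigma/\tau\le C\ell\,\gamma_\parallel+\tfrac34\|\hat\gamma\|.$$
Therefore
$$\frac{\delta'\hat\gamma}{\|\delta\|}\ge\gamma_\parallel-N_i\ge\Big(\frac1{4C\ell}-\ell^{-5/4}\Big)\|\hat\gamma\|\ge\beta\|\hat\gamma\|.$$
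Before rounding, the new squared error is at most
$$\|\delta\|^2-2\beta^2\sigma\|\delta\|+\beta^2\sigma^2\le(1-\beta^2)\sigma^2.$$
After rounding, the error is at most $(1-\beta^2/2+\beta^2/4)\sigma=\sigma_{j+1}$. This proves the claim.

Let $j_*$ be the first index with $\sigma_{j_*}<\sigma_*$, or $J$ if there is no earlier one. By induction,
$$\|w_i-w^{j_*}\|\le\sigma_{j_*}\le\max(\sigma_*,\sigma_J).$$
Whatever their directions, the remaining steps have total length at most
$$\sum_{j\ge j_*}(\beta+\beta^2/4)\,\sigma_j\le(4\ell^2+1)\,\sigma_{j_*}.$$
This gives the error bound. Summing the step lengths from $j=0$ gives $\|\hat w_i\|\le5\ell^2\sigma_0$. ∎

## IX. Proof of Theorem 4.4

We use Assouad's method. Put
$$\sigma=\frac{e_0\alpha}{4k},\qquad\rho=\frac{\sigma}{4g\sqrt{2\alpha}},$$
and let $\lambda\ge n\rho^2$.

*The instances.* For $w\in\{\pm\rho\}^r$, let the first $s$ rows of $F_w$ equal $w'$. The remaining rows form a fixed matrix with $r$ disjointly supported columns. Each column has squared norm $\lambda$ and $\lfloor(n-s)/r\rfloor\ge n/(2r)$ equal nonzero entries. Then $\lambda I\preceq F_w'F_w\preceq2\lambda I$ and $\kappa_1^2(F_w)\le2r/n$.

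Let $\nu_t\sim\mathcal N(0,I)$. Let $S_t$ equal a scalar $x_t$ on the first $s$ pixels and zero elsewhere. Set $x_t=a_t=0$ for $t\le0$. Define $x_t$ recursively so that the $(\phi*x)_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the background.

For a standard normal $Z$ and $0\le y\le2$, concavity gives $\mathbf P(|Z|\le y)\ge0.475y$. So $|(\phi*x)_t|\le e_0$ has probability at least $1.9k/\alpha$. By the Chernoff bound, $\max_ie_i(\phi,k)\le e_0$ except with probability $e^{-0.21k}\le0.035$.

*Estimating $w$.* Given the $a_t$, the data are equivalent to the observations $w'(\phi*a)_t+(\phi*x)_t$. Each coordinate of $(\phi*a)_t$ has variance at most $g^2$. Changing one sign of $w$ therefore gives a Kullback–Leibler divergence of at most
$$2\rho^2g^2(2\alpha)/\sigma^2=1/8.$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

For uniformly random $w$, any estimate $\hat w$ thus gets each sign wrong with probability at least $3/8$. So at least $r/8$ signs are wrong with probability at least $2/7$. On that event,
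$$\|\hat w-w\|\ge\rho\sqrt{r/8}=\frac{e_0\sqrt{r\alpha}}{64gk}.$$
Since $2/7-0.035\ge1/4$, taking $\hat w'$ to be the first row of $\hat F$ proves the first claim for some $w$.

*Estimating the subspace.* Let $\mathbb 1$ be the indicator vector of the first $s$ pixels, and let $\Pi_v$ project onto $\mathrm{span}(F_v)$. Since $\kappa_s^2(F_v)\le1/4$,
$$\|(I-\Pi_v)F_w\|=\|(I-\Pi_v)\mathbb 1\|\,\|w-v\|\ge\sqrt{3s/4}\,\|w-v\|.$$
Hence the subspace error between $F_v$ and $F_w$ is at least $\sqrt s\,\|w-v\|/(2\sqrt\lambda)$.

Given a subspace estimate, let $\hat w$ index the closest of these subspaces. By the triangle inequality, the error of the estimate is at least $\sqrt s\,\|\hat w-w\|/(4\sqrt\lambda)$. This proves the second claim. ∎

## Appendix

### A. Proof of Lemma 2.4

For a unit vector $y$, we have $X'y=\Pi z$, where $z=(y'\nu_t)_t$ and $\Pi$ consists of $N$ rows of the convolution matrix of $\pi$. The coordinates of $z$ are independent, and $\|\Pi\|\le g$. So $y'Xv$ is sub-Gaussian with parameter $\eta g$ for every unit vector $v$.

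There are at most $(eN/k)^k$ sets $T$ of size $k$. Taking $1/4$-nets of sizes $9^r$ and $9^k$, and a union bound over $T$ and $k$, proves part 1.

For part 2, we use the Hanson–Wright inequality [22, Theorem 6.2.1]. For independent, zero-mean, $\eta$-sub-Gaussian coordinates, it states that
$$\mathbf P(|z'Bz-\mathbf Ez'Bz|>x)\le2\exp\big(-c\min\{x^2/\|B\|_F^2,\ x/\|B\|\}\big).$$
Take $B=\Pi'\Pi$, so that $\|B\|\le g^2$ and $\|B\|_F^2\le Ng^4$, and take $x=N/4$. A $1/4$-net gives $\|XX'-\mathbf EXX'\|\le N/2$, except with probability $2\cdot9^re^{-cN/g^4}$. Since $\pi_0=1$, we have $\mathbf EXX'\succeq NI$. ∎

### B. Proof of Lemma 2.5

For a unit vector $y$, $|\psi_ty'\nu_t|\le|y'\nu_t|$. After conditional centering, these variables are conditionally sub-Gaussian with parameter $C$. Iterating the bound on their moment generating functions, and taking a $1/2$-net of size $5^r$, proves part 1.

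Part 2 is the method of mixtures [23]. Put $Z=\sum_ty_t'\nu_t$. For every real $v$, $\mathbf E\exp(vZ-v^2Q/2)\le1$. Averaging over $v\sim\mathcal N(0,1)$ gives
$$\mathbf E\Big[(1+Q)^{-1/2}\exp\Big(\frac{Z^2}{2(1+Q)}\Big)\Big]\le1.$$
Markov's inequality completes the proof. ∎
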